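# A Short Proof that Stochastic Games with Minimally Bounded Action Costs Have a Value

Claude

*Autonomous unpublished manuscript*

## Abstract

When every action carries a fixed charge, competing agents must choose the timing of their actions as well as their size. Mguni (2024) models this as a zero-sum stochastic game of two-sided impulse control. The main theorem of that paper states that the game has a unique value and a saddle point in Markov strategies. We prove this theorem in three elementary steps, for arbitrary state and action sets and rewards of polynomial growth. We truncate the Bellman operator at a level that no payoff reaches, obtain a fixed point as a supremum, and check that the truncation is harmless. The proof needs no contraction estimate, drift condition or finite-horizon approximation. We also recover the convergence of value iteration, with a geometric rate.

## 1 Introduction

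Brokerage fees and menu costs make it unprofitable to adjust a position in every period. Impulse control describes an agent who faces such charges and therefore acts only at selected times. Mguni (2024) studies two such agents in a discounted zero-sum game and asserts, in Theorem 1 of that paper, that the upper and lower values of the game agree.

The standard short route to such a result is due to Shapley (1953). One solves the one-stage game, proves that the Bellman operator $T$ is a contraction, applies Banach's theorem, and verifies that the fixed point is the value. With unbounded rewards, one must first find a weighted norm in which $T$, or a power of it, contracts. An alternative route uses Tarski's theorem, and then one must first find an interval of functions that $T$ preserves. Mguni's assumptions bound the moments of the state, and this supplies neither object directly.

**Example: A System that Resets.** Let the states be $0,1,2,\dots$ and let every transition lead to state $1$. Let the reward at $s$ be $s$, let each action cost $1$, and let the discount factor be $\gamma>1/2$. Acting never pays, so $Tv(s)=s+\gamma v(1)$. This operator does not preserve boundedness. For $w(s)=1+s^q$ and any $q,K>0$,
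$$T(Kw)(0)=2\gamma K>Kw(0),\qquad (T0)(0)=0 .$$
Hence $T$ is not a contraction in the norm $\sup|v|/w$, and it preserves none of the intervals $\{|v|\le Kw\}$.

In this paper we show that no better norm or interval has to be found. It is enough to force $T$ into an interval by truncation. Indeed, to verify that a player secures a candidate value, the Bellman inequality is needed only at states where that player's payoff is worse than the candidate. At those states the truncation preserves the inequality. Our results are as follows.

**i)** We prove that the value exists, that it is the unique solution of the Bellman equation, and that pure Markov strategies secure it (Theorem 1). The proof invokes no outside theorem on games or fixed points.

**ii)** We prove that value iteration converges geometrically (Theorem 2). This is not used in i).

**iii)** We extend both results to Borel transition kernels, and i) to simultaneous actions (Section 4).

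## 2 Formulation

**The Game.** The state set $\mathcal S\subset\mathbb R^p$ and the action sets $\mathcal A,\mathcal B\subset\mathbb R^k$ are arbitrary nonempty sets. A separate symbol $0$ denotes inaction, and $\mathcal A_0=\mathcal A\cup\{0\}$, $\mathcal B_0=\mathcal B\cup\{0\}$. At state $s$, Player 1 chooses $a\in\mathcal A_0$ and Player 2 chooses $b\in\mathcal B_0$. Player 2 then pays Player 1 the amount $r(s,a,b)$, and the next state is drawn from a probability mass function $P(\cdot\,;a,b,s)$.

As in Mguni (2024, equation (5) and footnote 3), Player 2 has precedence when both players act:
$$r(s,a,b)=r(s,0,b),\qquad P(\cdot\,;a,b,s)=P(\cdot\,;0,b,s)\qquad\text{for } b\in\mathcal B. \tag{1}$$
In terms of a reward $R$ and an action cost $c$, for $a\in\mathcal A$ and $b\in\mathcal B$,
$$r(s,0,0)=R(s,0,0),\quad r(s,a,0)=R(s,a,0)-c(s,a),\quad r(s,0,b)=R(s,0,b)+c(s,b).$$
Our proofs do not use this particular form of $r$.

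**Strategies and Payoffs.** A Markov strategy $\sigma^1\in\Sigma^1$ assigns to each state a probability mass function on $\mathcal A_0$. It is *pure* if it is a map $\mathcal S\to\mathcal A_0$. The set $\Sigma^2$ is defined likewise with $\mathcal B_0$. All expectations are therefore sums, and no question of measurability arises.

For a pair $\sigma=(\sigma^1,\sigma^2)$, let $r_\sigma(s)$ be the expected one-stage payment and let $P_\sigma v(s)=\mathbb E^\sigma[v(s_1)\mid s_0=s]$. Given $\gamma\in[0,1)$, Player 1 maximises and Player 2 minimises
$$v^\sigma=\sum_{t\ge0}\gamma^tP_\sigma^t r_\sigma .$$
Inequalities and extrema of functions are taken pointwise.

**Definition 1.** The lower and upper values are
$$\mathrm{val}^-=\sup_{\sigma^1\in\Sigma^1}\inf_{\sigma^2\in\Sigma^2}v^{\sigma^1,\sigma^2},\qquad \mathrm{val}^+=\inf_{\sigma^2\in\Sigma^2}\sup_{\sigma^1\in\Sigma^1}v^{\sigma^1,\sigma^2}.$$
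Always $\mathrm{val}^-\le\mathrm{val}^+$. When the two are equal, their common value is the *value* of the game.

## 3 Existence of the Value and of a Saddle Point

In this section we state the assumptions and prove the main theorem. We then turn to intervention times and value iteration.

**Notation & Assumptions.** Put $w(s)=1+\|s\|^q$. We assume that, for some $q>0$ and some constants $C$ and $\kappa$,
$$|r(s,a,b)|\le Cw(s),\qquad P_\sigma^tw\le\kappa w\quad\text{for all } t\ge0,\ \sigma\in\Sigma^1\times\Sigma^2. \tag{2}$$
The first bound follows, for all large $q$, from Mguni's Assumption A.5 and the boundedness of $c$ stated in the appendix of that paper. The second is Assumption A.3. That assumption names no strategy, and we read it as holding for all Markov pairs. We do not need Assumptions A.1, A.2 or A.4.

Let $\mathcal V$ be the set of functions $v:\mathcal S\to\mathbb R$ such that $v/w$ is bounded. Put $K=C\kappa/(1-\gamma)$ and $W=(K+1)w$. By (2), the series defining $v^\sigma$ converges absolutely, and
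$$v^\sigma=r_\sigma+\gamma P_\sigma v^\sigma,\qquad |v^\sigma|\le Kw<W. \tag{3}$$

**Definition 2.** For $v\in\mathcal V$, write $Pv(s,a,b)=\sum_{s'}P(s';a,b,s)v(s')$ and $Q_v=r+\gamma Pv$. The intervention operators and the Bellman operator are
$$\mathcal M_1v(s)=\sup_{a\in\mathcal A}Q_v(s,a,0),\qquad \mathcal M_2v(s)=\inf_{b\in\mathcal B}Q_v(s,0,b),$$
$$Tv(s)=\min\Big[\max\big\{\mathcal M_1v(s),\,Q_v(s,0,0)\big\},\ \mathcal M_2v(s)\Big].$$

Applying (2) to constant strategies gives $Pw(s,a,b)\le\kappa w(s)$, so $T$ maps $\mathcal V$ into $\mathcal V$. It is also monotone: $u\le v$ implies $Tu\le Tv$.

**Theorem 1.** *Under (1) and (2), the game has a value*
$$\hat v=\mathrm{val}^-=\mathrm{val}^+,$$
*and $\hat v$ is the unique solution of $Tv=v$ in $\mathcal V$. For every $\delta>0$ there are pure Markov strategies $f$ and $g$ such that*
$$v^{\sigma^1,g}-\delta\ \le\ \hat v\ \le\ v^{f,\sigma^2}+\delta\qquad\text{for all }\sigma^1\in\Sigma^1,\ \sigma^2\in\Sigma^2. \tag{4}$$
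*If the extrema defining $\mathcal M_1\hat v$ and $\mathcal M_2\hat v$ are attained, one may take $\delta=0$. Then $(f,g)$ is a saddle point from every initial state, that is, a Markov perfect equilibrium.*

**Proof.** *Step 1: one stage.* Let $u\in\mathcal V$ and $\epsilon>0$. We construct pure Markov strategies $f,g$ such that
$$Q_u(s,a,g(s))-\epsilon\ \le\ Tu(s)\ \le\ Q_u(s,f(s),b)+\epsilon\qquad\text{for all } s\in\mathcal S,\ a\in\mathcal A_0,\ b\in\mathcal B_0. \tag{5}$$
Fix $s$. Then $Tu(s)=\min\{x,y\}$, where $x=\sup_{a\in\mathcal A_0}Q_u(s,a,0)$ and $y=\mathcal M_2u(s)$.

Choose $f(s)\in\mathcal A_0$ with $Q_u(s,f(s),0)\ge x-\epsilon$. By (1), $Q_u(s,f(s),b)\ge y$ for $b\in\mathcal B$, so the right inequality holds. If $x<y$, put $g(s)=0$. Otherwise choose $g(s)\in\mathcal B$ with $Q_u(s,0,g(s))\le y+\epsilon$. The left inequality follows from the definition of $x$ in the first case and from (1) in the second. If the extrema are attained, these choices can be made with $\epsilon=0$.

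*Step 2: a candidate.* Define the monotone operator
$$Fv=\max\{-W,\ \min\{Tv,\,W\}\}.$$
The set $\mathcal U=\{v\in\mathcal V:-W\le v\le Fv\}$ contains $-W$ and is bounded above by $W$. Let $u\in\mathcal V$ be its pointwise supremum. Every $v\in\mathcal U$ satisfies $v\le Fv\le Fu$, so $u\le Fu$. By monotonicity $Fu\in\mathcal U$, so $Fu\le u$. Thus $Fu=u$, which gives
$$u\le Tu\ \text{ wherever } u>-W,\qquad u\ge Tu\ \text{ wherever } u<W. \tag{6}$$

*Step 3: every $u\in\mathcal V$ satisfying (6) is the value.* Take $f,g$ from Step 1. Let $\sigma=(f,\sigma^2)$ with $\sigma^2$ arbitrary, and let $d=\max\{u-v^\sigma,0\}\in\mathcal V$ be Player 1's shortfall. At a state where $d>0$ we have $u>v^\sigma>-W$. At such a state, (6) and the average of (5) over $b\sim\sigma^2$ give
$$u\le Tu\le r_\sigma+\gamma P_\sigma u+\epsilon .$$
Subtracting the identity in (3) yields
$$d\le\epsilon+\gamma P_\sigma d .$$
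This also holds where $d=0$, so it holds everywhere. Iterating gives $d\le\epsilon/(1-\gamma)+\gamma^nP_\sigma^nd$, and the last term tends to $0$ by (2). Hence $u\le v^{f,\sigma^2}+\delta$, where $\delta=\epsilon/(1-\gamma)$.

Now let $\sigma=(\sigma^1,g)$ and $d=\max\{v^\sigma-u,0\}$. Where $d>0$ we have $u<v^\sigma<W$, so $u\ge Tu\ge r_\sigma+\gamma P_\sigma u-\epsilon$. Again $d\le\epsilon+\gamma P_\sigma d$ everywhere, and so $v^{\sigma^1,g}\le u+\delta$. Therefore
$$u-\delta\le\mathrm{val}^-\le\mathrm{val}^+\le u+\delta .$$
Since $\epsilon$ is arbitrary, the value $\hat v$ exists and equals $u$. We have also proved (4), with $\delta=0$ when the extrema are attained.

Finally, $|\hat v|\le Kw<W$ by (3), so (6) says that $T\hat v=\hat v$. Any solution of $Tv=v$ in $\mathcal V$ satisfies (6), and hence equals $\hat v$ by Step 3. ∎

**Relation to the Original Statement.** Mguni defines $\mathcal M_1$ and $\mathcal M_2$ by a maximum and a minimum, so attainment is presupposed there and Theorem 1 gives an exact saddle point. Some such condition is necessary. With one state, $\mathcal A=(1,2)$, $R(s,a,0)=a$, $R(s,0,\cdot)=0$ and $c=1$, the value is $1/(1-\gamma)$, but no strategy of Player 1 secures it exactly.

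The original paper also uses two sign conventions. Player 2's cost is subtracted in its equation (3) and added in its operator $\mathcal M_2$. Player 1 maximises in its Definition 1 and minimises in the display of its Theorem 1. Conditions (1) and (2) hold for either sign of the cost and survive replacing $r$ by $-r$, so our theorem covers each of these readings.

**Intervention Times.** Suppose the extrema are attained, and let Player 1 break ties in favour of acting. Step 1, applied to $\hat v=T\hat v$, shows that Player 2 acts exactly where $\mathcal M_2\hat v=\hat v$. It also shows that an action of Player 1 takes effect exactly where $\mathcal M_1\hat v=\hat v<\mathcal M_2\hat v$. The equilibrium intervention times are the successive visits to these two sets.

The next result shows that $\hat v$ can be computed by iteration. Its proof is in the Appendix.

**Theorem 2.** *Let $\gamma<\theta<1$, and let $u,v\in\mathcal V$ satisfy $|u-v|\le Dw$. Then for all $n\ge0$,*
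$$|T^nu-T^nv|\le\frac{\kappa D}{1-\gamma/\theta}\,\theta^n\,w. \tag{7}$$
*In particular, $T^nv\to\hat v$ for every $v\in\mathcal V$.*

Under A.3 and A.5 the exponent $q$ may be taken arbitrarily large. Theorem 2 therefore covers every starting function of polynomial growth.

## 4 Discussion on Variants

### Simultaneous Actions

Suppose the action sets are finite and (1) is dropped, so that both players' actions take effect. Let $Tv(s)$ be the value of the matrix game $Q_v(s,\cdot,\cdot)$. Every finite matrix game has a value and optimal mixed actions (von Neumann, 1928), which gives (5) with mixed $f,g$ and $\epsilon=0$. This operator is again monotone and maps $\mathcal V$ into itself. Steps 2 and 3 use nothing else about it, so the game has a value and a saddle point in mixed Markov strategies.

### Borel Transition Kernels

Models with Gaussian noise need integrals in place of sums. Let the sets, the payment $r$, the kernel $P$, the strategies and the members of $\mathcal V$ all be Borel. Assume the following *selection property*: for each $v\in\mathcal V$, the extrema $\mathcal M_1v$, $\mathcal M_2v$ and $\sup_{a,b}Pv$ are Borel in $s$ and admit Borel $\epsilon$-optimal choices for every $\epsilon>0$.

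This property holds if the action sets are countable, or if $r$ and each $Pv$ are continuous in the actions. In either case one enumerates a countable dense set of actions and picks the first that is $\epsilon$-optimal.

**Proposition 1.** *Under (1), (2) and the selection property, Theorems 1 and 2 hold in the Borel model, with "attained" meaning attained by Borel choices.*

The proof is in the Appendix. When the transitions have densities with respect to a common measure, it needs only a small change to Step 2. For other Borel kernels we obtain the fixed point from (7), as in the classical approach.

## 5 Related Work

Mguni (2024) follows the contraction route, through a long case analysis of the three branches of $T$ (Proposition 3 there). Parts iii) and iv) of that analysis fail as stated. Taking their two arguments equal would force the branches to coincide, whereas in our opening example $\mathcal M_2v-\mathcal M_1v=2$. We use none of the results of that paper. The precedence rule also appears in continuous-time impulse games (Cosso, 2013).

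The benchmark for simplicity is thus the argument of Shapley (1953), and our Step 3 adapts its verification. The extension to unbounded rewards rests on a weight $V$ with $\gamma PV\le\beta V$ for some $\beta<1$ (Wessels, 1977; van der Wal, 1981). Feng and Guo (2026) assume such a weight in their recent treatment of games with control and stopping, and van Hee and Wessels (1978) study when one exists. Under (2), this route must first construct the weight or prove an estimate such as (7). Finite-horizon approximation must likewise first bound payoffs under time-dependent strategies, which (2) does not mention. Our proof keeps the one-stage game and the verification, and replaces the rest by Step 2.

Order-theoretic methods are well established in dynamic programming, and the supremum in Step 2 is the usual proof of the Knaster–Tarski theorem (Tarski, 1955). Kamihigashi (2014) applies that theorem to one-player problems on an interval assumed to be invariant. Peng, Stachurski and Yang (2026) also treat one-player problems without contraction. For games, Brázdil, Kučera and Novotný (2012) use the theorem with nonnegative rewards, and Etessami et al. (2020) relate it to finite Shapley games. For bounded rewards our truncation is unnecessary, and the proof reduces to this known monotone argument.

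Truncation is familiar from the method of sub- and supersolutions for differential equations. The closest use in games that we know is by Lu, Xiao and Fang (2026, Lemma 3). They improve policies in finite deterministic games using a clipped fixed point, and they too exploit the fact that clipping preserves the inequality where it is needed. They take the existence of the value from the contraction theorem. Our contribution is to truncate just beyond the bound on Markov payoffs, so that this bound alone yields the value for unbounded rewards of either sign.

## 6 Conclusion

The existence of a value in the two-sided impulse control game rests on three facts. Precedence solves the one-stage game, the Bellman operator is monotone, and the moments of the state are bounded under Markov play. Truncation lets these facts be combined directly, with no search for a contracting norm or an invariant interval. We have not examined the learning and budget results of Mguni (2024).

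## 7 Appendix

### Proof of Theorem 2

Put $e_n=|T^nu-T^nv|$ and $\beta=\gamma/\theta<1$. A supremum or infimum changes by no more than the supremum of the changes in its entries, so
$$e_{n+1}(s)\le\gamma\sup_{a\in\mathcal A_0,\,b\in\mathcal B_0}Pe_n(s,a,b).$$
Fix $n$ and let $h=\max_{0\le j\le n}\theta^{-j}e_j\in\mathcal V$. The term $j=0$ is at most $Dw$, and every other term is at most $\beta\sup_{a,b}Ph$. Hence
$$h\le Dw+\beta\sup_{a,b}Ph .$$
At each state choose a pair of actions within $\epsilon$ of this supremum. Since $w\ge1$, the resulting pure Markov pair $\sigma$ satisfies $h\le(D+\epsilon)w+\beta P_\sigma h$. Iterating and using (2),
$$h\le\frac{\kappa(D+\epsilon)}{1-\beta}\,w+\beta^mP_\sigma^mh\qquad\text{for all } m .$$
The last term tends to $0$ as $m\to\infty$, again by (2). Letting $\epsilon\to0$ and using $e_n\le\theta^nh$ gives (7). Taking $u=\hat v$ gives the convergence. ∎

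### Proof of Proposition 1

By the selection property, $T$ preserves Borel functions and every strategy chosen above can be taken Borel. Step 1, Step 3 and the proof of (7) are therefore unchanged. Only the supremum in Step 2 may fail to be Borel, so it suffices to find a Borel $u\in\mathcal V$ satisfying (6).

Suppose first that all transition laws are absolutely continuous with respect to one probability measure $\mu$. By the monotonicity argument of Step 2, $\mathcal U$ is closed under $F$ and under countable suprema. The bounded increasing functional $v\mapsto\int (v/W)\,d\mu$ therefore attains its maximum over $\mathcal U$ at some $u_0$, namely the supremum of a maximising sequence. Put $u=Fu_0$. Then $u\in\mathcal U$ and $u\ge u_0$, so $u=u_0$ holds $\mu$-almost everywhere. Consequently $Tu=Tu_0$ everywhere. Thus $Fu=Fu_0=u$, which gives (6).

For a general kernel, apply (7) to the functions $T0$ and $0$. The increments $T^{n+1}0-T^n0$ are then summable in the norm $\sup|v|/w$, so $T^n0$ converges in that norm to a Borel function $u\in\mathcal V$. By (7) with $n=1$, $T$ is continuous in the same norm. Hence $Tu=u$, which again gives (6). ∎
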